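# Combinatorial Multi-armed Bandit with Probabilistically Triggered Arms: The Price of Greedy Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every arm of a combinatorial bandit is triggered with probability at least $p^*$, the greedy algorithm CUCB-$0$ has bounded regret, but the known bounds are polynomial in the number of arms $m$. Greedy play biases the sample means, and a reward may combine all $m$ of them. We ask what these biases cost. Consider independent arms that are triggered independently, $K$ actions, and an arbitrary reward in $[0,1]$. We prove that CUCB-$0$ has gap-dependent regret $O(\ln K/((p^*)^2\nabla_{\min}))$ and gap-independent regret $O(\sqrt{T\ln K}/p^*)$, apart from an additive $O(\ln(2m)/p^*)$. No smoothness or monotonicity assumption is needed. Both rates are tight for CUCB-$0$. They are not optimal, because a greedy rule that discards observations replaces $(p^*)^2$ by $p^*$ in the first bound. With a positive exploration bonus, or with Thompson sampling, the regret can be polynomial in $m$ even for two actions. The main tool is a dimension-free concentration inequality for multi-affine functions of adaptively sampled means.

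**Keywords:** Combinatorial Multi-armed Bandit, Probabilistically Triggered Arms, Bounded Regret, Greedy Algorithm, Adaptive Sampling Bias.

## 1 Introduction

In a multi-armed bandit, the learner's decisions determine both what it earns and what it observes. Since it must pay for information, its regret generally grows logarithmically in the horizon (Lai and Robbins 1985). Its sample means are also biased: an arm that looks good is sampled and corrected, while an arm that looks bad keeps its low estimate (Nie et al 2018).

In the combinatorial multi-armed bandit (CMAB) with probabilistically triggered arms (PTAs), each action triggers a random set of arms, and the reward may be a nonlinear function of their states (Chen et al 2016). Sarıtaç and Tekin (2017) showed that if all arm triggering probabilities (ATPs) are at least $p^*>0$, the learner no longer has to pay for information. Their greedy algorithm CUCB-$0$, which passes the sample means to an optimization oracle, has bounded regret. In their experiments, adding an exploration bonus made the regret worse.

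Positive ATPs do not remove the bias, since the greedy algorithm still observes the arms it favors more often than the others. After $n$ observations, the bias of one mean can be of order $n^{-1/2}$. A bounded reward such as the majority of $m$ fair arms magnifies a common bias by a factor of order $\sqrt m$. It is therefore natural to ask: *how much does the greedy algorithm lose by choosing its own sample sizes, and does the loss grow with the number of arms?*

We find that the biases do add up, but in the worst case only as much as those of about $\ln K/p^*$ arms, where $K$ is the number of actions. This holds however large $m$ is. Our contributions are the following.

- We prove a concentration inequality for bounded multi-affine functions of adaptively sampled means. It holds for every learner and does not depend on $m$ (Theorem 1).
- We deduce regret bounds for CUCB-$0$, with any approximation oracle, in which $m$ appears only in an additive logarithmic term (Theorem 2).
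- We prove matching lower bounds for CUCB-$0$. Its worst-case gap-dependent regret has order $\ln K/((p^*)^2\nabla_{\min})$ (Theorem 3).
- We compare it with a greedy rule that uses equally many observations of every arm. That rule attains the optimal order $\ln K/(p^*\nabla_{\min})$ (Theorem 4). Thus using all the data can cost a factor $1/p^*$.
- We show that Theorem 2 fails for a positive exploration rate, for Thompson sampling, and for triggering by cascades (Theorems 5 and 6).

Section 2 reviews earlier work. Sections 3 and 4 describe the model and the algorithms, and Section 5 states the regret bounds. Section 6 treats two examples, and Section 7 concludes. The proofs are in the appendix.

## 2 Related Work

The closest work is Sarıtaç and Tekin (2017), which analyzes CUCB-$0$ through the largest error among the $m$ sample means and a smoothness function. Hüyük and Tekin (2020) improve the dependence on $p^*$ to $(1/p^*)\ln(1/p^*)$ for Combinatorial Thompson Sampling (CTS), with the other parameters fixed. For ordinary bandits with occasional free observations, Degenne et al (2018) obtain nearly matching upper and lower bounds.

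Without positive ATPs, optimistic algorithms have been analyzed under refined smoothness conditions (Wang and Chen 2017; Liu et al 2022) and for bounded monotone problems (Zhuo and Nagarajan 2026). Those bounds are free of $p^*$ but polynomial in $m$, and they grow with $T$. They can be preferable to ours when $m$ or $p^*$ is small. The benchmark rate $\sqrt{T\ln K/p^*}$ is familiar from $K$-armed bandits with random side observations (Kocák et al 2016). Conditions under which greedy algorithms succeed in other models are given by Kannan et al (2018), Bastani et al (2021) and Slivkins et al (2025).

The bias of one adaptively sampled mean is studied by Nie et al (2018) and Shin et al (2019). Russo and Zou (2016) bound selection bias by the information used in the selection. Here the selection is a sequence of $t$ actions, which may carry $t\ln K$ nats, so a direct bound of that kind is vacuous. Guo et al (2021) analyze plug-in optimization for product distributions with nonadaptive samples. Atanasov et al (2025) show that, in a one-shot choice, extra observations of one alternative can increase the greedy rule's worst-case regret. To our knowledge, neither Theorem 1 nor the rates in Theorems 2 and 3 have appeared before.

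Our proof of Theorem 1 borrows three ideas. Representing a vector as an average of vectors with short descriptions is Maurey's method (Pisier 1981). Representing a reciprocal by resampling is related to geometric resampling (Neu and Bartók 2016). Tensorizing a one-variable moment inequality is the hypercontraction method (Krakowiak and Szulga 1988).

**Table 1.** Regret under positive ATPs. Here $\gamma$ is a sup-norm Lipschitz constant of the reward. Our upper bounds hold under Assumptions 1 and 2 and omit an additive $O(\ln(2m)/p^*)$.

| Source | Algorithm | Gap-dependent regret | Gap-independent regret |
|---|---|---|---|
| Sarıtaç and Tekin (2017) | CUCB-$0$ | $O\big(\frac{\gamma^2m}{p^*\nabla_{\min}^2}+(p^*)^{-4}\big)$ | $O\big(\gamma m\sqrt{T/p^*}+(p^*)^{-4}\big)$ |
| Theorems 2 and 3 | CUCB-$0$ | $\Theta\big(\frac{\ln K}{(p^*)^2\nabla_{\min}}\big)$ | $\Theta\big(\sqrt{T\ln K}/p^*\big)$ |
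| Theorem 4 | Balanced Greedy (optimal) | $\Theta\big(\frac{\ln K}{p^*\nabla_{\min}}\big)$ | $\Theta\big(\sqrt{T\ln K/p^*}\big)$ |
| Theorem 5 | CUCB-$\kappa$, $\kappa>0$ | $\Omega(\kappa^2m^2/\nabla_{\min})$ | – |
| Theorem 5 | CTS | $\Omega(m)$ | – |

## 3 Problem Formulation

There are $m$ arms and a set $\mathcal S$ of $K\ge2$ actions. The state vectors $X^{(t)}\in[0,1]^m$ are i.i.d. over epochs, with unknown mean $\mu$. In epoch $t$ the learner selects $S_t\in\mathcal S$, and a set $\tau_t$ of arms is triggered. The learner observes the states of these arms and receives a reward $R(S_t,X^{(t)},\tau_t)\in[0,1]$. The expected reward of $S$ is $r_\mu(S)$, and $r^*_\mu=\max_S r_\mu(S)$.

A function is *multi-affine* if it is affine in each coordinate separately.

**Assumption 1.** The arms are independent, and each map $\mu\mapsto r_\mu(S)$ is a multi-affine function from $[0,1]^m$ to $[0,1]$.

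For independent Bernoulli arms, the second part holds for every reward, because
$$r_\mu(S)=\sum_{x\in\{0,1\}^m}r_x(S)\prod_i\mu_i^{x_i}(1-\mu_i)^{1-x_i}.$$
For general independent arms, the same formula follows from the usual requirement that the expected reward under a product law depend only on its means.

**Assumption 2.** We have $\tau_t=\tau_t(S_t)$, where the families $(\tau_t(S))_{S\in\mathcal S}$ are i.i.d. over epochs and independent of the arm states and the learner's randomization. Every arm belongs to $\tau_t^0:=\bigcap_S\tau_t(S)$ with probability at least $p^*>0$.

The set $\tau_t^0$ consists of the arms that would be triggered under any action, for example by word of mouth. Assumption 2 holds whenever each action $S$ triggers the arms independently of each other and of their states, with probabilities $p_i^S\ge p^*$. To see this, draw one uniform variable per arm and trigger arm $i$ if its variable is at most $p_i^S$. The assumption also permits correlated triggering.

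An $(\alpha,\beta)$-approximation oracle takes $\tilde\mu\in[0,1]^m$ and, using fresh randomness, returns an action $S$ with $r_{\tilde\mu}(S)\ge\alpha r^*_{\tilde\mu}$ with probability at least $\beta$. The regret is
$$\mathrm{Reg}(T)=T\alpha\beta r^*_\mu-\mathbb E\sum_{t=1}^Tr_\mu(S_t).$$
Let $\nabla_{\min}$ be the smallest positive value of $\alpha r_\mu^*-r_\mu(S)$. We assume that one exists, since otherwise the regret is nonpositive. All our lower bounds have $\alpha=\beta=1$.

The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## 4 Learning Algorithms

Let $N_i(t)$ be the number of observations of arm $i$ in the first $t$ epochs. Let $\hat\mu_i(t)$ be their average, with $\hat\mu_i(t)=1$ if $N_i(t)=0$.

### 4.1 CUCB-$\kappa$ and CTS

These are the algorithms studied by Sarıtaç and Tekin (2017). In epoch $t+1$, each passes a vector to the oracle and plays the returned action.

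- **CUCB-$0$** passes $\hat\mu(t)$.
- **CUCB-$\kappa$** passes the coordinates $\min\{1,\ \hat\mu_i(t)+\kappa\sqrt{3\ln t/(2N_i(t))}\}$, with value $1$ for unobserved arms.
- **CTS**, for Bernoulli arms, passes independent posterior samples under uniform priors.

### 4.2 Balanced Greedy

Balanced Greedy (BG) differs from CUCB-$0$ only in leaving some observations unused. In epoch $t+1$ it does the following.

1. If some arm is unobserved, set $\tilde\mu=(1,\dots,1)$.
2. Otherwise, let $\ell$ be the largest power of two not exceeding $\min_iN_i(t)$. Let $\tilde\mu_i$ be the average of the first $\ell$ observations of arm $i$.
3. Play the action that the oracle returns for $\tilde\mu$.

Neither greedy algorithm has a tuning parameter.

## 5 Regret Analysis

We begin with an estimation bound that holds for every learner, including one that tries to bias the estimate.

**Theorem 1.** *Suppose the arms are independent. Fix integers $t\ge n\ge1$ and deterministic sets $\tau_s(S)$ for $s\le t$ and $S\in\mathcal S$. Suppose every arm belongs to $\bigcap_S\tau_s(S)$ for at least $n$ epochs $s\le t$. Then for every learner, every multi-affine $f:[0,1]^m\to[0,1]$, and every $x\ge(t/n)\ln K$,*
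$$\Pr\Big(|f(\hat\mu(t))-f(\mu)|>C\sqrt{x/n}\Big)\le e^{-x}.$$

There are $K^t$ possible action sequences, but the bound pays for only about $K^{t/n}$ of them. The proof writes the vector of estimation errors exactly as an average of martingales, each specified by the actions taken in about $t/n$ random epochs.

### 5.1 Regret Analysis for CUCB-$0$

**Theorem 2.** *Under Assumptions 1 and 2, with any $(\alpha,\beta)$-approximation oracle, CUCB-$0$ satisfies, for all $T\ge1$,*
$$\mathrm{Reg}(T)\le C\min\Big\{\frac{\ln K}{(p^*)^2\nabla_{\min}},\ \frac{\sqrt{T\ln K}}{p^*}\Big\}+\frac{C\ln(2m)}{p^*}.$$

Each arm receives about $p^*t$ observations or more, so one might expect $p^*$ in place of $(p^*)^2$. The next theorem shows that the square is necessary.

**Theorem 3.** *There is an absolute constant $p_0>0$ with the following property. Let $p^*\le p_0$ and $K\ge(p^*)^{-2}$. For every sufficiently large $T$, there is an instance with at most $K$ actions and $m=\Theta(\ln K/p^*)$ arms on which CUCB-$0$, with an exact oracle and any tie-breaking rule, satisfies*
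$$\mathrm{Reg}(T)\ge c\max\Big\{\frac{\ln K}{(p^*)^2\nabla_{\min}},\ \frac{\sqrt{T\ln K}}{p^*}\Big\}.$$
*The instance has independent Bernoulli arms and independent triggering. Its rewards are monotone and depend only on triggered arms.*

In this instance, the greedy algorithm keeps selecting small sets of overestimated arms. It corrects their errors faster than those of the underestimated arms. The optimal action is rewarded for the majority of all arms, so the accumulated negative bias conceals it. The theorem also implies that the factor $t/n$ in Theorem 1 cannot be removed.

### 5.2 Regret Analysis for BG

The next result uses classical tools. It provides the benchmark for Theorem 3.

**Theorem 4.** *(a) Under the hypotheses of Theorem 2, BG satisfies, for all $T\ge1$,*
$$\mathrm{Reg}(T)\le C\min\Big\{\frac{\ln K}{p^*\nabla_{\min}},\ \sqrt{\frac{T\ln K}{p^*}}\Big\}+\frac{C\ln(2m)}{p^*}.$$
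*(b) Let $p^*\le1/4$ and $K\ge(p^*)^{-2}$, and let $T$ be sufficiently large. For every learner there is an instance satisfying Assumptions 1 and 2, with $m=K$, on which the regret is at least $c$ times each of the two terms in this minimum.*

On the instance of Theorem 3, the regret of CUCB-$0$ therefore exceeds that of BG by a factor of at least $c/p^*$.

### 5.3 Regret Analysis for CUCB-$\kappa$ and CTS

Among the algorithms of Section 4.1, only CUCB-$0$ has a guarantee like Theorem 2.

**Theorem 5.** *For every $m$ and every $\Delta\in(0,1/2]$, there is an instance satisfying Assumptions 1 and 2, with $K=2$, $p^*=1$, $\nabla_{\min}=\Delta$ and monotone rewards, such that for every $\kappa>0$ and all sufficiently large $T$,*
$$\mathrm{Reg}^{\text{CUCB-}\kappa}(T)\ge\frac{\kappa^2m^2}{4\Delta}-1,\qquad \mathrm{Reg}^{\text{CTS}}(T)\ge\frac m{32}-1.$$

## 6 Illustrative Results

### 6.1 Movie Recommendation

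In the recommendation problem of Sarıtaç and Tekin (2017), the arms are the $m$ edges between a set $\mathcal L$ of movies and a set $\mathcal U$ of users. Recommending $k$ movies triggers their edges. Word of mouth triggers every other edge independently with probability $p^*$. The reward is the number of users who have a triggered edge in state $1$. The algorithm of Nemhauser et al (1978) serves as a $(1-1/e,1)$-approximation oracle.

We divide the reward by $|\mathcal U|$ and apply Theorem 2 with $K\le|\mathcal L|^k$. For CUCB-$0$ this gives
$$\frac{\mathrm{Reg}(T)}{|\mathcal U|}\le\frac{C}{p^*}\Big(\sqrt{Tk\ln|\mathcal L|}+\ln(2m)\Big).$$
For fixed $k$ and $p^*$, the regret per user is at most logarithmic in the size of the catalogue. The earlier bound on the total regret of the same algorithm has order $m^2\sqrt{T/p^*}$. We do not claim that our dependence on $p^*$ is tight for this particular reward.

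### 6.2 Triggering by Cascades

In cascade models, the state of one arm determines whether another is triggered. Assumption 2 excludes this. Already for cascades of length two, the conclusion of Theorem 2 fails.

**Theorem 6.** *For arbitrarily large $m$, there is an instance with independent Bernoulli arms, two actions, $\nabla_{\min}=1/4$ and all ATPs at least $3/4$, in which arms are triggered by cascades of length at most two, and CUCB-$0$ has regret at least $c(m/\ln m)^{1/4}$ for all sufficiently large $T$.*

## 7 Conclusion

Under Assumptions 1 and 2, the sampling bias of the greedy algorithm does not make its regret polynomial in the number of arms. It does cost a factor $1/p^*$ in the worst-case gap-dependent regret and a factor $1/\sqrt{p^*}$ in the gap-independent regret. Equalizing the sample sizes removes both factors.

Two cases remain open. Our lower bounds do not cover $K<(p^*)^{-2}$. Our upper bound for CUCB-$0$ does not cover state-independent triggering laws that have positive ATPs but admit no coupling as in Assumption 2.

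## 8 Appendix

### 8.1 Preliminaries

We write $p=p^*$ and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. We use three standard facts.

**Fact 1** (Rosenthal's inequality; Pinelis 1994, Theorem 4.1). For independent centered real variables $Y_j$ and $s\ge2$,
$$\Big\|\sum_jY_j\Big\|_s\le C\sqrt s\Big(\sum_j\mathbb EY_j^2\Big)^{1/2}+Cs\Big(\sum_j\mathbb E|Y_j|^s\Big)^{1/s}.$$

**Fact 2** (polarization). Let $f_d$ be a homogeneous polynomial of degree $d$. The symmetric $d$-linear form $F_d$ with $F_d(y,\dots,y)=f_d(y)$ is
$$F_d(y^1,\dots,y^d)=\frac{d^d}{d!}\,\mathbb E_\epsilon\Big[\epsilon_1\cdots\epsilon_d\,f_d\Big(\frac1d\sum_l\epsilon_ly^l\Big)\Big],$$
where the $\epsilon_l$ are independent uniform signs.

**Fact 3** (reward stacks; see Lattimore and Szepesvári 2020, Section 4.6). Under Assumptions 1 and 2, let $X_{ij}$ be the $j$th observation of arm $i$. The $X_{ij}$ are mutually independent, and $X_{ij}$ has the law of arm $i$. This holds because $\tau_t$ is determined without using $X^{(t)}$, and every arm is observed infinitely often.

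Let $G_t$ be the event that every arm belongs to $\tau_s^0$ for at least $pt/2$ epochs $s\le t$. The Chernoff bound gives $\Pr(G_t^c)\le me^{-pt/8}$.

**Lemma 1.** *Suppose a learner passes $\tilde\mu(t)$ to the oracle in epoch $t+1$ and plays the returned action. Put $\varepsilon_t=\max_S|r_{\tilde\mu(t)}(S)-r_\mu(S)|$. If $V\ge1$ and $\mathbb E[\varepsilon_t^4\mathbf 1_{G_t}]\le(V/t)^2$ for all $t\ge1$, then*
$$\mathrm{Reg}(T)\le C\min\{V/\nabla_{\min},\ \sqrt{VT}\}+C\ln(2m)/p.$$

*Proof.* When the oracle succeeds, we have $r_\mu(S_{t+1})\ge\alpha r^*_{\tilde\mu(t)}-\varepsilon_t\ge\alpha r_\mu^*-2\varepsilon_t$, as in Lemma 1 of Sarıtaç and Tekin (2017). Every positive gap lies in $[\nabla_{\min},1]$, and rewards are nonnegative. Hence the expected regret of epoch $t+1$ is at most
$$\mathbb E\big[\min\{1,2\varepsilon_t\}\mathbf 1\{2\varepsilon_t\ge\nabla_{\min}\}\big]\le\min\{1,me^{-pt/8}\}+\min\Big\{2\sqrt{\frac Vt},\ \frac{16V^2}{t^2\nabla_{\min}^3}\Big\}.$$
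The first term, together with epoch $1$, sums to at most $C\ln(2m)/p$. The second sums to at most $4\sqrt{VT}$. Splitting its sum at $t=V/\nabla_{\min}^2$ also bounds it by $CV/\nabla_{\min}$. ∎

### 8.2 Proof of Theorem 1

Write $f(\mu+y)=f(\mu)+\sum_{d=1}^mf_d(y)$, where $f_d$ is homogeneous of degree $d$. Each $f_d$ is multi-affine. Define
$$a_j=\frac1{\max\{j,n\}}\quad(1\le j\le t),\qquad Z_i=\sum_{j=1}^ta_j(\xi_{ij}-\xi'_{ij}).$$
Here $\xi_{ij}$ and $\xi'_{ij}$ are copies of $X_i^{(1)}-\mu_i$, independent of each other and of the bandit process. Note that $a_j\le1/n$ and $\sum_ja_j^2\le2/n$.

We first bound $f_d$ at the nonadaptive vector $Z$.

**Lemma 2.** *There is an absolute constant $c_0\in(0,1]$ such that, for every even integer $q$ with $2\le q\le n$ and every $d\ge1$,*
$$\|f_d(Z)\|_q\le\rho^{-d},\qquad\text{where }\rho:=c_0\sqrt{n/q}.$$

*Proof.* Fix $i$ and let $\xi=X_i^{(1)}-\mu_i$. We claim that for all complex $a,b,z$ with $|z|\le\rho$,
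$$\mathbb E|a+bzZ_i|^q\le\mathbb E|a+b\xi|^q.\tag{1}$$
By scaling and continuity, we may take $a=1$. Put $q=2r$, $\eta=b\xi$ and $\sigma^2=\mathbb E|\eta|^2$. The odd moments of $Z_i$ vanish, so expanding the power gives
$$\mathbb E|1+bzZ_i|^q\le1+\sum_{l=1}^r\binom{2r}{2l}\rho^{2l}\,\mathbb E|bZ_i|^{2l}.$$
By Fact 1 and $\sum_ja_j^{2l}\le2n^{1-2l}$,
$$\mathbb E|bZ_i|^{2l}\le(Cl\sigma^2/n)^l+n(Cl/n)^{2l}\,\mathbb E|\eta|^{2l}.$$
We have $\binom{2r}{2l}\le(er/l)^{2l}$, $(r/l)^l\le\binom rl$ and $n(r/n)^l\le r$. Therefore the $l$th summand is at most
$$\binom rl(Cc_0^2\sigma^2)^l+r(Cc_0^2)^l\,\mathbb E|\eta|^{2l}.$$
For a sufficiently small $c_0$, it follows that
$$\mathbb E|1+bzZ_i|^q-1\le\frac12\Big[(1+\sigma^2)^r-1\Big]+\frac12\Big[r\sum_{l=1}^r\mathbb E(|\eta|^2/32)^l\Big].\tag{2}$$

It remains to bound each bracket by $\mathbb E|1+\eta|^q-1$. For the first, this is Jensen's inequality, since $\mathbb E|1+\eta|^2=1+\sigma^2$. For the second, put $y=|1+\eta|^2-1\ge-1$. We show that
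$$|1+\eta|^q-1-q\operatorname{Re}\eta=r|\eta|^2+\big((1+y)^r-1-ry\big)\ge r\sum_{l=1}^r(|\eta|^2/32)^l.\tag{3}$$
If $|\eta|\le4$, the right side is at most $r|\eta|^2/16$, and $(1+y)^r\ge1+ry$. If $|\eta|>4$, then $y\ge|\eta|^2/2$, and (3) follows term by term from $\binom rl\ge r/l\ge r2^{-l}$. Taking expectations in (3) bounds the second bracket in (2). This proves (1).

Now apply (1) to one coordinate at a time, conditioning on the others. For $|z|\le\rho$ we obtain $\|f(\mu+zZ)\|_q\le\|f(X^{(1)})\|_q\le1$. The variable $f_d(Z)$ is the coefficient of $z^d$ in $f(\mu+zZ)$. Cauchy's formula on $|z|=\rho$ and Minkowski's inequality complete the proof. ∎

We next pass to adaptive sampling. Let $\mathcal F_s$ be generated by all of the learner's randomization and $X^{(1)},\dots,X^{(s)}$. Then $S_s$ is $\mathcal F_{s-1}$-measurable.

For each arm $i$, fix a set $B_i$ of exactly $n$ epochs in which every action triggers $i$. Call an epoch *extra* for $i$ if it lies outside $B_i$ and $i$ is observed in it. Label the epochs of $B_i$ by $1,\dots,n$, and label the extra epochs by $n+1,n+2,\dots$ in time order. The label $j_i(s)$ of an epoch $s$ with $i\in\tau_s$ is $\mathcal F_{s-1}$-measurable. No arm uses a label twice.

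Call a random vector $Y$ *admissible* if
$$Y_i=\sum_{s\le t:\ i\in\tau_s}w_{si}\,(X_i^{(s)}-\mu_i),$$
where each $w_{si}$ is real and $\mathcal F_{s-1}$-measurable, and $|w_{si}|\le a_{j_i(s)}$.

**Lemma 3.** *Let $q$ and $\rho$ be as in Lemma 2. If $Y^1,\dots,Y^d$ are admissible, then*
$$\|F_d(Y^1,\dots,Y^d)\|_q\le(e/\rho)^d.$$

*Proof.* The function $\Phi=|f_d|^q$ is convex in each coordinate. We first show that $\mathbb E\Phi(Y)\le\mathbb E\Phi(Z)$ for every admissible $Y$.

Let $\xi,\xi'$ be i.i.d., centered and bounded. If $\varphi$ is convex and $|w|\le a$, then
$$\mathbb E\varphi(w\xi)\le\max_\pm\mathbb E\varphi(\pm a\xi)\le\mathbb E\varphi(a(\xi-\xi')).\tag{4}$$
The first step uses convexity in $w$, and the second is Jensen's inequality.

Define $H_i^s$ as the part of the sum $Y_i$ that comes from epochs up to $s$, plus $\sum_ja_j(\xi_{ij}-\xi'_{ij})$ over the labels $j$ that arm $i$ has not used by epoch $s$. Then $H^0=Z$.

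Condition on $\mathcal F_{s-1}$. Passing from $H^{s-1}$ to $H^s$ replaces, for each $i\in\tau_s$, the summand $a_j(\xi_{ij}-\xi'_{ij})$ with $j=j_i(s)$ by $w_{si}(X_i^{(s)}-\mu_i)$. These summands are conditionally independent of each other and of all remaining summands. Applying (4) coordinate by coordinate gives $\mathbb E\Phi(H^s)\le\mathbb E\Phi(H^{s-1})$.

Given $\mathcal F_t$, the coordinates of $H^t-Y$ are independent and centered. Thus $\mathbb E\Phi(Y)\le\mathbb E\Phi(H^t)\le\mathbb E\Phi(Z)$, and Lemma 2 gives $\|f_d(Y)\|_q\le\rho^{-d}$.

For any fixed signs, $d^{-1}\sum_l\epsilon_lY^l$ is admissible. The lemma now follows from Fact 2 and $d^d/d!\le e^d$. ∎

Lemma 3 does not apply directly to $\hat\mu(t)-\mu$, because the weights $1/N_i(t)$ depend on future actions. We remove this dependence by guessing a few of those actions.

Let $\zeta=(\zeta_0,\dots,\zeta_t)$ consist of i.i.d. standard exponential variables, independent of everything else. Set
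$$\Sigma(\zeta)=\{s\in\{1,\dots,t\}:\ \zeta_s\le\zeta_0/n\}.$$
A *guess* is a map $g:\Sigma(\zeta)\to\mathcal S$. Consider an observation of arm $i$ in epoch $s$, with label $j=j_i(s)$. Say that an epoch $s'\in\Sigma(\zeta)\setminus B_i$ *cancels* it if
$$i\in\tau_{s'}(g(s')),\qquad \zeta_{s'}\le a_j\zeta_0,\qquad\text{and}\qquad(s\in B_i\ \text{ or }\ s'>s).$$
Let $Y^{\zeta,g}$ have weight $w_{si}=0$ if some epoch cancels the observation, and $w_{si}=a_j$ otherwise. For fixed $\zeta$ and $g$, this weight depends on the bandit process only through $j_i(s)$. So $Y^{\zeta,g}$ is admissible.

**Lemma 4.** *Let $g^*(s)=S_s$ be the correct guess. For every realization of the bandit process,*
$$\hat\mu(t)-\mu=\mathbb E_\zeta\big[Y^{\zeta,g^*}\big].$$

*Proof.* Since $a_j\le1/n$, the condition $\zeta_{s'}\le a_j\zeta_0$ already implies $s'\in\Sigma(\zeta)$. If $s\in B_i$, the epochs that can cancel the observation are all $N_i(t)-n$ extra epochs of $i$. Otherwise they are the $N_i(t)-j$ later extra epochs. In both cases there are $N_i(t)-1/a_j$ of them. Consequently,
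$$\mathbb E_\zeta w_{si}=a_j\,\mathbb E\exp\big(-(N_i(t)-1/a_j)\,a_j\zeta_0\big)=\frac{a_j}{a_jN_i(t)}=\frac1{N_i(t)}.\qquad∎$$

To finish the proof of Theorem 1, choose an even integer $q\in[4x,4x+2]$. Since $x\ge\ln2$, we have $q\le7x$. Also $K^{1/q}-1\le2(\ln K)/q\le n/(2t)$. Conditioning on $\zeta_0$ gives
$$\mathbb E K^{|\Sigma(\zeta)|/q}=\mathbb E\Big(1+(K^{1/q}-1)(1-e^{-\zeta_0/n})\Big)^t\le\mathbb Ee^{\zeta_0/2}=2.\tag{5}$$

Suppose first that $\rho=c_0\sqrt{n/q}\ge4e$, which implies $q\le n$. Take independent copies $\zeta^1,\dots,\zeta^d$ of $\zeta$. Lemma 4 and multilinearity give
$$|f_d(\hat\mu(t)-\mu)|\le\mathbb E_{\zeta^1,\dots,\zeta^d}\max_{g_1,\dots,g_d}\big|F_d(Y^{\zeta^1,g_1},\dots,Y^{\zeta^d,g_d})\big|.$$
For fixed $\zeta^1,\dots,\zeta^d$, the maximum has $\prod_lK^{|\Sigma(\zeta^l)|}$ terms. By Lemma 3, its $L^q$ norm is at most $(e/\rho)^d\prod_lK^{|\Sigma(\zeta^l)|/q}$. Minkowski's inequality and (5) therefore yield
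$$\|f_d(\hat\mu(t)-\mu)\|_q\le(2e/\rho)^d.$$
Summing over $d\ge1$ gives
$$\|f(\hat\mu(t))-f(\mu)\|_q\le4e/\rho\le C\sqrt{x/n}.$$
If $\rho<4e$, the same bound holds because $f$ takes values in $[0,1]$. By Markov's inequality, the error exceeds $e$ times this bound with probability at most $e^{-q}\le e^{-x}$. ∎

### 8.3 Proof of Theorem 2

Condition on the families $(\tau_s(S))_{S}$ for $s\le t$. On $G_t$, Theorem 1 applies with $n=\lceil pt/2\rceil$. Put $x_0=(2/p)\ln K$. For $x\ge x_0$, a union bound over the $K$ reward functions gives
$$\Pr\big(G_t,\ \varepsilon_t>C\sqrt{x/(pt)}\big)\le Ke^{-x}\le e^{-x/2}.$$
Integrating this tail gives $\mathbb E[\varepsilon_t^4\mathbf 1_{G_t}]\le C(x_0/(pt))^2$. Apply Lemma 1 with $V=C\ln K/p^2$. ∎

### 8.4 Proof of Theorem 3

We choose absolute constants $c_1,\Lambda,H,c_2,c_3,\delta$ below, in this order. We then take $p_0$ sufficiently small. Finally, we let $T\to\infty$ with $p$ and $K$ fixed.

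**The instance.** Let $k$ be the largest odd integer not exceeding $\frac14\log_2K$. Let $J$ be an odd integer in $[\Lambda/p,\,2\Lambda/p]$. There are $m=Jk$ Bernoulli$(1/2)$ arms, divided into $J$ groups of size $k$. Put
$$h=\Big\lceil\frac{pT}{\delta m}\Big\rceil,\qquad\Delta=\frac{c_1}{4\sqrt h}.$$
There are two kinds of action.

- An *ordinary* action is a possibly empty subset $A$ of one group. It triggers $A$, and triggers every other arm independently with probability $p$. Its reward is $\frac12+\frac1k\sum_{i\in A}(X_i-\frac12)$.
- The action $\star$ triggers all arms. Its reward is $\frac12+\Delta+c_3(\mathrm{Maj}(X)-\frac12)$, where $\mathrm{Maj}(X)\in\{0,1\}$ is the majority state.

For small $p_0$, there are at most $J2^k+1\le2\Lambda K^{3/4}+1\le K$ actions. Moreover, $m=\Theta(\ln K/p)$ exceeds any prescribed absolute constant. For large $T$, all rewards lie in $[0,1]$ and $h\le T/2$. Every ordinary action has gap $\Delta$.

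We show that, with probability at least $1/2$, the action $\star$ is played at most $h$ times in the first $T$ epochs. This gives $\mathrm{Reg}(T)\ge\Delta T/4$. The theorem then follows, because $\Delta^2T=\Theta(m/p)=\Theta(\ln K/p^2)$.

**Notation.** Let $e_i(t)=\hat\mu_i(t)-\frac12$ and $W_i(t)=N_i(t)e_i(t)$. By Fact 3, $W_i(t)=U_i(N_i(t))$, where the $U_i$ are independent symmetric random walks with steps $\pm\frac12$. Let $n^\star(t)$ count the plays of $\star$ up to epoch $t$, and define
$$b(t)=n^\star(t)+p\,(t-n^\star(t)),\qquad y_i(t)=(1-p)\,\#\{s\le t:\ S_s\text{ is ordinary and }i\in S_s\}.$$
Then $N_i(t)-b(t)-y_i(t)$ and $W_i(t)$ are martingales with bounded increments. Since $T=O(h)$ for fixed $p$ and $K$, Doob's inequality shows that the event
$$\mathcal E_0:\quad|N_i(t)-b(t)-y_i(t)|\le h^{2/3}\ \text{ and }\ |W_i(t)|\le h^{2/3}\quad\text{for all }i\text{ and }t\le T$$
has probability tending to $1$. Since $b(t)\ge pt$, we also have
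$$\sum_iy_i(t)\le kt\le m\,b(t)/\Lambda.\tag{6}$$
We use the set of scales $\mathcal V=\{2^jh:\ 0\le j\le\log_2m\}$.

**Step 1: some ordinary action looks good.** Let $M(t)=\max_A\frac1k\sum_{i\in A}e_i(t)$, where $A$ ranges over ordinary actions. Averaging over groups gives $M(t)\ge\frac1m\sum_ie_i(t)^+\ge0$.

Call arm $i$ *$v$-high* if $U_i(N)\ge N/\sqrt v$ for all integers $N\in[v/2,6v]$. A standard Brownian motion stays strictly above $s\mapsto2s$ on $[1/2,6]$ with positive probability. Call this probability $4c_1$. By Donsker's theorem, for large $h$ each arm is $v$-high with probability at least $3c_1$, for every $v\ge h$.

Let $\mathcal E_1$ be the event that at least $2c_1m$ arms are $v$-high for every $v\in\mathcal V$. By Chebyshev's inequality, it fails with probability at most $C|\mathcal V|/m$.

Set $\Lambda=4/c_1$. If $v\le b(t)<4v$, then by (6) at most $c_1m$ arms have $y_i(t)>v$. On $\mathcal E_0$, all other arms have $N_i(t)\in[v/2,6v]$. Hence, on $\mathcal E_0\cap\mathcal E_1$,
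$$M(t)\ge c_1/\sqrt v\qquad\text{whenever }t\le T,\ v\in\mathcal V\text{ and }v\le b(t)<4v.\tag{7}$$

**Step 2: the total error is a martingale minus a drift.** For $x>0$, summation by parts gives
$$\sum_i\frac{W_i(t)}{x+y_i(t)}=Q(t,x)-D(t,x),\tag{8}$$
where
$$Q(t,x)=\sum_{s\le t}\sum_i\frac{W_i(s)-W_i(s-1)}{x+y_i(s)},\qquad D(t,x)=\sum_{s\le t}\sum_i\frac{W_i(s-1)\,(y_i(s)-y_i(s-1))}{(x+y_i(s-1))(x+y_i(s))}.$$
A greedily selected ordinary action contains no arm with $e_i<0$, since removing that arm would increase its estimated reward. Thus every term of $D$ is nonnegative.

The quantities $b(s)$ and $y_i(s)$ are known once $S_s$ is chosen. So $Q(\cdot,x)$ and $\partial_xQ(\cdot,x)$, with their sums restricted to epochs $s\le T$ with $b(s)\le4v$, are martingales. By (6), the expected number of observations in those epochs is at most $8vm$. Each observation has variance $1/4$. For $x\ge v$, the second moments of the two martingales are therefore at most $2m/v$ and $2m/v^3$.

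Define
$$Q_v^*=\sup\{|Q(t,x)|:\ t\le T,\ b(t)\le4v,\ v\le x\le4v\}.$$
Doob's inequality and the bound $|Q(t,x)|\le|Q(t,v)|+\int_v^{4v}|\partial_xQ(t,x')|\,dx'$ give $\|Q_v^*\|_2\le12\sqrt{m/v}$. Consequently, the event
$$\mathcal E_2:\quad Q_h^*\le60\sqrt{m/h}\quad\text{and}\quad Q_v^*\le m^{3/4}/\sqrt v\ \text{ for all }v\in\mathcal V$$
fails with probability at most $1/25+144|\mathcal V|/\sqrt m$.

**Step 3: the drift is large.** For $v\in\mathcal V$, put $a=c_1/(2\sqrt v)$ and
$$V_{i,v}=\sum_{N>Hv}\big(U_i(N)/N-a\big)^+.$$
We have $(u-a)^+\le u^4/a^3$ and $\|(U_i(N)/N)^4\|_2\le C/N^2$. Hence $\|V_{i,v}\|_2\le C\sqrt v/H$. Choose $H\ge1$ so that this is at most $c_1\sqrt v/(48\Lambda)$. By independence and Chebyshev's inequality, the event
$$\mathcal E_3:\quad\sum_iV_{i,v}\le\frac{c_1m\sqrt v}{24\Lambda}\quad\text{for all }v\in\mathcal V$$
fails with probability at most $|\mathcal V|/m$.

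Work on $\mathcal E_0\cap\mathcal E_1\cap\mathcal E_3$. Suppose that $t\le T$, $n^\star(t)\le h$, and $2v\le b(t)<4v$ for some $v\in\mathcal V$ with $v\ge2h$. We claim that
$$D(t,b(t))\ge c_2m/\sqrt v,\qquad\text{where }c_2:=c_1/(1200H\Lambda).\tag{9}$$

Let $I$ be the set of epochs $s\le t$ for which $S_s$ is ordinary and $v\le b(s-1)<2v$. Over all epochs with $v\le b(s-1)<2v$, the function $b$ increases by at least $v-1$. Plays of $\star$ account for at most $h\le v/2$ of this increase. Thus $|I|\ge v/(3p)$.

Fix $s\in I$ and $i\in S_s$, and write $N=N_i(s-1)$ and $u=e_i(s-1)\ge0$. On $\mathcal E_0$ we have $N\ge v+y_i(s-1)-h^{2/3}$, so $b(t)+y_i(s)\le5N$ for large $h$. The corresponding term of $D(t,b(t))$ is therefore at least
$$\frac{(1-p)Nu}{25N^2}\ge\frac{u}{50N}\ge\frac{(u-a)-(u-a)^+\mathbf 1\{N>Hv\}}{50Hv}.$$
For the last inequality, note that its right side is nonpositive when $N>Hv$.

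We now sum over $s\in I$ and $i\in S_s$. By (7) and the greedy choice, $\sum_{i\in S_s}e_i(s-1)\ge2ka$. Since $|S_s|\le k$, the terms $u-a$ sum to at least
$$|I|ka\ge\frac{c_1k\sqrt v}{6p}\ge\frac{c_1m\sqrt v}{12\Lambda}.$$
Each selection of arm $i$ increases $N_i$, so no value of $N$ occurs twice for the same arm. The subtracted terms thus sum to at most $\sum_iV_{i,v}$. On $\mathcal E_3$, this proves (9).

**Step 4: the optimal action is rejected.** For small $p_0$ and large $T$, the event $\mathcal E_0\cap\dots\cap\mathcal E_3$ has probability at least $1/2$. Suppose that, on this event, the $(h+1)$th play of $\star$ occurs in an epoch $t+1\le T$. Then $n^\star(t)=h$. Since $\delta m\ge1$ for small $p_0$,
$$h\le b(t)\le h+pT\le2\delta mh.$$
On $\mathcal E_0$, we have $|e_i(t)|\le2h^{-1/3}$ and $|e_i(t)-W_i(t)/(b(t)+y_i(t))|\le2h^{-2/3}$.

At $(\frac12,\dots,\frac12)$, the multi-affine extension of $\mathrm{Maj}$ has value $\frac12$, and each partial derivative equals
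$$\lambda=2^{1-m}\binom{m-1}{(m-1)/2}\in\Big[\frac1{2\sqrt m},\ \frac1{\sqrt m}\Big].$$
Since $m$ is fixed, Taylor's formula and (8) give
$$r_{\hat\mu(t)}(\star)-\frac12=\frac{c_1}{4\sqrt h}+c_3\lambda\big(Q(t,b(t))-D(t,b(t))\big)+o(h^{-1/2}).\tag{10}$$
Because $\star$ is selected, (10) must be at least $M(t)$. Set $c_3=c_1/240$ and $\sqrt\delta=\min\{1,\ c_2c_3/(2c_1)\}$.

*Case 1: $b(t)<4h$.* Since $D\ge0$, on $\mathcal E_2$ the right side of (10) is at most $(c_1/2+o(1))/\sqrt h$. But (7) gives $M(t)\ge c_1/\sqrt h$, a contradiction.

*Case 2: $b(t)\ge4h$.* Choose $v\in\mathcal V$ with $2v\le b(t)<4v$. Then $2h\le v\le\delta mh$. For large $m$, (9) and $\mathcal E_2$ give $Q-D\le-c_2m/(2\sqrt v)$. The right side of (10) is then at most
$$\Big(\frac{c_1}4-\frac{c_2c_3}{4\sqrt\delta}+o(1)\Big)\frac1{\sqrt h}<0\le M(t),$$
again a contradiction. ∎

### 8.5 Proof of Theorem 4

(a) We use the permutation argument of Hoeffding (1963). Let $\bar X_\ell$ be the vector of averages of the first $\ell$ observations of each arm. Let $\pi_1,\dots,\pi_m$ be independent uniform permutations of $\{1,\dots,\ell\}$. For multi-affine $f:[0,1]^m\to[0,1]$,
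$$f(\bar X_\ell)=\mathbb E_\pi\,\frac1\ell\sum_{j=1}^\ell f(X_{1,\pi_1(j)},\dots,X_{m,\pi_m(j)}).$$
For fixed permutations, Fact 3 shows that the summands are i.i.d. in $[0,1]$ with mean $f(\mu)$. Jensen's inequality for the exponential and Hoeffding's lemma give
$$\Pr(|f(\bar X_\ell)-f(\mu)|\ge x)\le2e^{-2\ell x^2}.$$
Hence $\mathbb E\max_S|r_{\bar X_\ell}(S)-r_\mu(S)|^4\le C((\ln K)/\ell)^2$.

On $G_t$, BG uses a power of two $\ell>pt/4$. Summing over all such powers gives $\mathbb E[\varepsilon_t^4\mathbf 1_{G_t}]\le C((\ln K)/(pt))^2$. Apply Lemma 1 with $V=C\ln K/p$.

(b) Take $K$ Bernoulli arms. Action $j$ has reward $X_j$. It triggers arm $j$, and triggers every other arm independently with probability $p$. Under $P_0$, all means are $1/2$. Under $P_j$, arm $j$ instead has mean $1/2+\Delta$, where $\Delta^2=(\ln K)/(96pT)$.

Let $A_j$ be the event that action $j$ is played at least $pT$ times by epoch $T$. Since $\sum_jP_0(A_j)\le1/p$, some $j$ has $P_0(A_j)\le K^{-1/2}$.

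Stop at the $\lceil pT\rceil$th play of this action or at epoch $T$, whichever comes first. The stopped history determines $A_j$. Under $P_j$, it contains at most $3pT$ observations of arm $j$ in expectation. Each contributes at most $4\Delta^2$ to the relative entropy. The chain rule and data processing, as in Lemma 1 of Kaufmann et al (2016), give
$$\tfrac12P_j(A_j)\ln K-\ln2\le\mathrm{kl}\big(P_j(A_j),P_0(A_j)\big)\le12pT\Delta^2=\tfrac18\ln K.$$
Since $K\ge16$, this implies $P_j(A_j)\le3/4$. The regret under $P_j$ is therefore at least $\Delta(1-p)T/4$. With $\nabla_{\min}=\Delta$, both lower bounds follow. ∎

### 8.6 Proof of Theorem 5

Let all arms be Bernoulli with mean $0$, and let both actions trigger every arm. Action $1$ has reward $\max_iX_i$, and action $2$ has constant reward $\Delta$. For an input $\nu$, the oracle values action $1$ at $1-\prod_i(1-\nu_i)$. Since $1-e^{-2\Delta}>\Delta$, it selects action $1$ whenever $\prod_i(1-\nu_i)\le e^{-2\Delta}$.

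After $t\ge2$ epochs, every index of CUCB-$\kappa$ is at least $\min\{1,\kappa/\sqrt t\}$. So action $1$ is selected in epoch $t+1$ whenever $2\le t\le\kappa^2m^2/(4\Delta^2)$. Each selection costs $\Delta$, which proves the first bound.

In epoch $s$, CTS draws independent $\mathrm{Beta}(1,s)$ variables. Thus $\prod_i(1-\nu_i)=e^{-\Gamma/s}$, where $\Gamma$ is a sum of $m$ independent standard exponentials. The Paley–Zygmund inequality gives $\Pr(\Gamma\ge m/2)\ge1/8$. Hence action $1$ is selected with probability at least $1/8$ in each epoch $s\le m/(4\Delta)$. This proves the second bound. ∎

### 8.7 Proof of Theorem 6

Take $l$ pairs of Bernoulli$(1/2)$ arms, where $l$ is large and odd, and put $\xi_i=2X_i-1$.

- Action $1$ triggers all arms. Its reward is the indicator that $\sum_{\text{pairs }(i,i')}\xi_i\xi_{i'}<0$, which has mean $1/2$.
- Action $2$ has reward $1/4$. Independently in each pair, it triggers one uniformly chosen arm. If that arm has state $0$, it also triggers the other.

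Consider the process that always plays action $2$. It agrees with CUCB-$0$ until CUCB-$0$ first plays action $1$.

Fix a pair, numbered $1,2$, and let $O_1,O_2$ be its triggering indicators in one epoch. For $x,y\in[0,1]$, put $\omega=x^{O_1}y^{O_2}$. Direct calculation gives
$$\phi:=\mathbb E\omega=\frac{x+y}4+\frac{xy}2\ge xy,\qquad\mathbb E[O_1O_2\xi_1\xi_2\,\omega]=0,$$
$$\mathbb E[O_1\xi_1\omega]=\frac{x(1-y)}4,\qquad\mathbb E[O_2\xi_2\omega]=\frac{y(1-x)}4.$$
Let $W_i$ be the sum of the observed values of $\xi_i$ after $t\ge2$ epochs, and write $N_i=N_i(t)$. Independence across epochs gives
$$\mathbb E[W_1W_2x^{N_1}y^{N_2}]=\frac{t(t-1)}{16}\,xy(1-x)(1-y)\,\phi^{t-2}.$$
Divide by $xy$, integrate over $[0,1]^2$, and use $\phi\ge xy$. We obtain
$$\mathbb E\Big[\frac{W_1W_2}{N_1N_2}\mathbf 1\{N_1N_2>0\}\Big]\ge\frac{t(t-1)}{16}\Big(\int_0^1(1-x)x^{t-2}dx\Big)^2\ge\frac1{16t^2}.$$
If one arm of the pair is unobserved, the other has shown only state $1$, so both estimates equal $1$. It follows that
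$$\mathbb E\big[(2\hat\mu_1(t)-1)(2\hat\mu_2(t)-1)\big]\ge\frac1{16t^2}.$$
This also holds for $t=1$, where the left side equals $1/2$.

Given $\hat\mu(t)$, draw independent Bernoulli states with these means. Unconditionally, the $l$ corresponding pair products are independent signs, each with mean at least $1/(16t^2)$. Hoeffding's inequality gives
$$\mathbb E\,r_{\hat\mu(t)}(1)\le\exp\big(-l/(512t^4)\big).$$

Action $1$ can be selected only if its estimated reward is at least $1/4$, and this estimate is $0$ in the first epoch. Put $T_0=\lfloor(l/(512\ln l))^{1/4}\rfloor$. By Markov's inequality and a union bound, action $1$ is selected by epoch $T_0$ with probability at most $4T_0/l\le1/2$. Therefore $\mathrm{Reg}(T)\ge T_0/8$ for all $T\ge T_0$. ∎
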